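\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf
A Scalar Proof of the Stability Threshold for Fictitious Play \\ with Time-Invariant Frequency Update
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider an Attacker and a Defender who have two actions each and learn by stochastic fictitious play with a constant step size. Nguyen, Alpcan, and Ba\c{s}ar found the step size at which the mean dynamic of this process loses local stability. In this paper, we derive their threshold from a single scalar relation: in a suitable complex coordinate, one round of play is, to first order, multiplication by a constant. Stability below the threshold and instability above it then follow together, with no eigenvalue computation and no appeal to a stability theorem. The original strict inequality is necessary and sufficient for exponential stability. We show separately that the equilibrium is still asymptotically stable at the threshold itself, which corrects the original statement at that one value.
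\end{abstract}

\section{Introduction}

In a repeated security game, a player who does not know the opponent's payoffs can still respond to the opponent's past behavior. Fictitious play (FP) is the classical rule of this kind. In the version with time-invariant frequency update (TIFU-FP), the newest observation always receives the same weight $\eta$. A large weight makes the estimates react quickly, but it can also make them overshoot. The main theorem of Nguyen, Alpcan, and Ba\c{s}ar \cite[Theorem 1]{nab} states that, with two actions per player, the mean dynamic is locally asymptotically stable if and only if $\eta<\eta_0$, where $\eta_0$ is an explicit threshold.

The proof in \cite{nab}, which is the only one we know of, takes the equilibrium from Brouwer's theorem, computes the Jacobian matrix there, and applies the eigenvalue test. It thus rests on both halves of Lyapunov's indirect method, the stability theorem and the instability theorem. We need none of these results. Once the two players' deviations are scaled so that their responses have equal gain, one step changes the distance to equilibrium by the same factor in every direction, up to higher-order terms. It remains only to compare this factor with~$1$.

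One point in the statement needs care. At $\eta=\eta_0$ the eigenvalues lie on the unit circle, where the eigenvalue test does not decide asymptotic stability. What the argument of \cite{nab} characterizes is asymptotic stability of the linearized system, or equivalently exponential stability of the mean dynamic. Theorem \ref{thm:main} below proves this characterization in full, together with instability for $\eta>\eta_0$. The remaining assertion, that asymptotic stability fails at $\eta=\eta_0$, is false. Proposition \ref{prop:critical} shows that it holds there in every game with $\eta_0<1$. This correction takes a longer calculation, which is not used in Theorem \ref{thm:main}.

Stochastic FP with discounted observations is also studied in \cite{bhh,williams}, and instability thresholds for a related family of learning rules in $2\times2$ games are given in \cite{pangallo}. A weighted norm is used in \cite{ota} to bound the Jacobian of a regularized policy update and prove local convergence; our scaling is a device of the same kind. Complex coordinates near a focus are standard in bifurcation theory \cite{kuznetsov}. For the critical step size we use the term-by-term construction of a Lyapunov function that goes back to Poincar\'e and Lyapunov. The constant it produces is, up to normalization, the Neimark--Sacker coefficient of \cite[Ch.~4]{kuznetsov}; see \cite{xu} for such a calculation in a two-neuron network. We are not aware of an earlier determination of its sign for TIFU-FP.

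Section \ref{sec:model} describes the game and the mean dynamic. Section \ref{sec:analysis} contains the proofs, Section \ref{sec:examples} works out two examples, and Section \ref{sec:conclusions} concludes.

\section{Fictitious Play with Time-Invariant Frequency Update} \label{sec:model}

We recall the model of \cite{nab}, describing each mixed strategy by the probability of its first action.

\subsection{Static Games}

The Attacker $P_1$ and the Defender $P_2$ have payoff matrices
\begin{equation*}
M_1=\begin{pmatrix} a&b\\ c&d\end{pmatrix},\qquad
M_2=\begin{pmatrix} e&g\\ f&h\end{pmatrix}.
\end{equation*}
At the mixed strategies $p_1=(x,1-x)^T$ and $p_2=(y,1-y)^T$, player $P_i$ has utility $p_i^TM_ip_{-i}+\tau_iH(p_i)$. Here $-i$ denotes the opponent and $H$ is the entropy.

\begin{assumption} \label{as:payoff}
We have $a<c$, $b>d$, $e>f$, $g<h$, and $\tau_1,\tau_2>0$.
\end{assumption}

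In particular, the constants
\begin{equation*}
A_1=\frac{(c-a)+(b-d)}{\tau_1},\quad
A_2=\frac{(e-f)+(h-g)}{\tau_2}
\end{equation*}
are positive. Each utility is strictly concave in the player's own strategy. Setting its derivative to zero gives the best responses
\begin{equation} \label{eq:br}
\begin{aligned}
B_1(y)&=L\big((b-d)/\tau_1-A_1y\big),\\
B_2(x)&=L\big((g-h)/\tau_2+A_2x\big),
\end{aligned}
\end{equation}
where $L(t)=1/(1+\exp(-t))$ satisfies $0<L<1$ and $L'=L(1-L)$. A Nash equilibrium is a pair $(x_*,y_*)$ with $x_*=B_1(y_*)$ and $y_*=B_2(x_*)$.

\subsection{The Mean Dynamic}

Fix a step size $0<\eta<1$. In TIFU-FP, the new estimate of a player's strategy is an average of the old estimate, with weight $1-\eta$, and her latest action, with weight $\eta$. Actions are drawn from the best responses to the current estimates. Replacing them by their conditional expectations yields the mean dynamic
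\begin{equation} \label{eq:mean}
\begin{aligned}
x_{k+1}&=(1-\eta)x_k+\eta B_1(y_k),\\
y_{k+1}&=(1-\eta)y_k+\eta B_2(x_k)
\end{aligned}
\end{equation}
on $[0,1]^2$. Its fixed points are the Nash equilibria.

As in \cite{nab}, stability is local. Let $z_k$ be the deviation from a fixed point, measured in any norm. The point is \textit{stable} if $\sup_k|z_k|\to0$ as $z_0\to0$, and \textit{unstable} otherwise. It is \textit{asymptotically stable} if it is stable and $z_k\to0$ for all small $z_0$. It is \textit{exponentially stable} if there are $N$ and $0<\gamma<1$ such that $|z_k|\le N\gamma^k|z_0|$ for all $k$ and all small $z_0$.

\section{Analysis} \label{sec:analysis}

\subsection{Nash Equilibrium of the Static Game}

\begin{proposition} \label{prop:ne}
Under Assumption \ref{as:payoff} there is exactly one Nash equilibrium, and it lies in $(0,1)^2$.
\end{proposition}

\begin{proof}
Since $B_1$ decreases and $B_2$ increases, the continuous function $x-B_1(B_2(x))$ is strictly increasing. It is negative at $0$ and positive at $1$, so it has exactly one zero $x_*$. Then $y_*=B_2(x_*)$.
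\end{proof}

\subsection{Convergence Properties of the Mean Dynamic}

The threshold of \cite{nab} is\footnote{In the notation of \cite{nab}, $x_*(1-x_*)y_*(1-y_*)=\bar r_1^1\bar r_1^2\bar r_2^1\bar r_2^2$. Equation (19) there misprints the third factor as $\bar r_1^2$. The derivatives and the numerical threshold given in that paper agree with (\ref{eq:threshold}).}
\begin{equation} \label{eq:threshold}
\eta_0=\frac{2}{1+K},\quad K=A_1A_2\,x_*(1-x_*)\,y_*(1-y_*).
\end{equation}

\begin{theorem} \label{thm:main}
Under Assumption \ref{as:payoff}, the equilibrium of (\ref{eq:mean}) is exponentially stable if and only if $\eta<\eta_0$. It is therefore asymptotically stable for $\eta<\eta_0$. For $\eta>\eta_0$ it is unstable.
\end{theorem}

\begin{proof}
By (\ref{eq:br}) and $L'=L(1-L)$, we have $B_1'(y_*)=-\kappa_1^2$ and $B_2'(x_*)=\kappa_2^2$, where
\begin{equation*}
\kappa_1=\sqrt{A_1x_*(1-x_*)},\quad \kappa_2=\sqrt{A_2y_*(1-y_*)}.
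\end{equation*}
With $j^2=-1$, use the coordinate
\begin{equation*}
z=\kappa_2(x-x_*)+j\kappa_1(y-y_*).
\end{equation*}
To first order, the point $(B_1(y),B_2(x))$ has coordinate
$-\kappa_2\kappa_1^2(y-y_*)+j\kappa_1\kappa_2^2(x-x_*)=j\sqrt K z$.
So (\ref{eq:mean}) reads $z_{k+1}=F(z_k)$, where
\begin{equation} \label{eq:scalar}
F(z)=\lambda z+o(|z|),\qquad \lambda=1-\eta+j\eta\sqrt K.
\end{equation}
Thus $|F(z)|/|z|\to|\lambda|$ as $z\to0$, and
\begin{equation} \label{eq:modulus}
|\lambda|^2=1+\eta(1+K)(\eta-\eta_0).
\end{equation}

If $\eta<\eta_0$, take $|\lambda|<\gamma<1$. On a small disc about $0$ we have $|F(z)|\le\gamma|z|$, so $|z_k|\le\gamma^k|z_0|$ for every $z_0$ in the disc.

If $\eta>\eta_0$, take $1<\gamma<|\lambda|$. On a small disc about $0$ we have $|F(z)|\ge\gamma|z|$, so every trajectory with $z_0\ne0$ leaves the disc.

If $\eta=\eta_0$, then for each fixed $k$ we have $|z_k|/|z_0|\to1$ as $z_0\to0$. Exponential stability would give $1\le N\gamma^k$ for all $k$, which is impossible.
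\end{proof}

\begin{remark}
By (\ref{eq:scalar}), the linearized system examined in \cite{nab} is $z_{k+1}=\lambda z_k$. By (\ref{eq:modulus}), it is asymptotically stable if and only if $\eta<\eta_0$.
\end{remark}

\subsection{The Critical Step Size}

We now correct the statement of \cite{nab} at the one step size that its proof does not reach. This case arises only when $\eta_0<1$.

\begin{proposition} \label{prop:critical}
Under Assumption \ref{as:payoff}, the equilibrium is asymptotically stable when $\eta=\eta_0<1$. Hence, for $0<\eta<1$, it is asymptotically stable if and only if $\eta\le\eta_0$.
\end{proposition}

\begin{proof}
We correct $|z|^2$ by cubic and quartic terms so that it decreases at every step. Write $\lambda=\rho+js$. Here $|\lambda|=1$ and $\rho,s>0$, so $0<\arg\lambda<\pi/2$ and $\lambda^m\ne1$ for $1\le|m|\le4$.

\textit{Expansion of the map.} For $z=u+jv$ we have $F(z)=\rho z+s(-\phi(v)+j\psi(u))$, where
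\begin{align*}
\phi(v)&=\frac{x_*-B_1(y_*+v/\kappa_1)}{\kappa_1}=v+\phi_2v^2+\phi_3v^3+\cdots,\\
\psi(u)&=\frac{B_2(x_*+u/\kappa_2)-y_*}{\kappa_2}=u+\psi_2u^2+\psi_3u^3+\cdots.
\end{align*}
Each of $\phi'$ and $\psi'$ is a positive multiple of $L'$ composed with a nonconstant affine map. Since $(\log L')''=-2L'<0$, we get $6\phi_3-4\phi_2^2=(\log\phi')''(0)<0$, and likewise for $\psi$. With $w=s(\phi_2+j\psi_2)/4$, these two inequalities give
\begin{equation} \label{eq:concave}
\tfrac34s^2(\phi_3+\psi_3)<8|w|^2.
\end{equation}
Substituting $u=(z+\bar z)/2$ and $v=(z-\bar z)/(2j)$ yields
\begin{gather*}
F(z)=\lambda z+Q+C+O(|z|^4),\\
Q=w(z^2+\bar z^2)-2\bar w|z|^2,
\end{gather*}
where $C$ is a cubic form in which $z^2\bar z$ has coefficient $3js(\phi_3+\psi_3)/8$. Therefore
\begin{align*}
|F|^2-|z|^2={}&2\re\big[(\bar\lambda-2\lambda)w\,z^2\bar z+\lambda\bar w\,z^3\big]\\
&+|Q|^2+2\re(\bar\lambda\bar zC)+O(|z|^5).
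\end{align*}

\textit{The Lyapunov function.} Put
\begin{equation*}
W(z)=|z|^2+2\re\left[\frac{(\bar\lambda-2\lambda)w}{1-\lambda}z^2\bar z+\frac{\lambda\bar w}{1-\lambda^3}z^3\right].
\end{equation*}
To leading order, composition with $F$ multiplies $z^m\bar z^n$ by $\lambda^{m-n}$. Hence $W\circ F-W$ has no terms of degree below four. For each of its quartic terms $\alpha z^m\bar z^n$ with $m\ne n$, add $\alpha z^m\bar z^n/(1-\lambda^{m-n})$ to $W$. This cancels that term and changes no other term of degree at most four. The additions come in conjugate pairs, so we obtain a real polynomial $V=|z|^2+O(|z|^3)$ with
\begin{equation} \label{eq:decrease}
V(F(z))-V(z)=\ell|z|^4+O(|z|^5),
\end{equation}
where $\ell$ is the coefficient of $z^2\bar z^2$ in $W\circ F$.

\textit{The sign of $\ell$.} The contributions to $\ell$ are as follows:
\begin{equation*}
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
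 & \text{quartic part} & \text{coefficient of } z^2\bar z^2\\ \hline
|F|^2 & |Q|^2+2\re(\bar\lambda\bar zC) & 6|w|^2+\frac34s^2(\phi_3+\psi_3)\\
F^2\bar F & \lambda^2z^2\bar Q+2|z|^2Q & (\lambda^2-4)\bar w\\
F^3 & 3\lambda^2z^2Q & 3\lambda^2w
\end{array}
\end{equation*}
Thus
\begin{equation} \label{eq:ell}
\ell=\tfrac34s^2(\phi_3+\psi_3)+(6+2\re S)|w|^2,
\end{equation}
where
\begin{align*}
S&=\frac{(\bar\lambda-2\lambda)(\lambda^2-4)}{1-\lambda}+\frac{3\lambda^3}{1-\lambda^3}\\
&=2\lambda^2+2\lambda-4\bar\lambda-10+\frac{3}{1-\lambda}+\frac{3}{1-\lambda^3}.
\end{align*}
Every $\omega\ne1$ on the unit circle satisfies $\re\frac1{1-\omega}=\frac12$, so $\re S=4\rho^2-2\rho-9$. Now (\ref{eq:concave}) and (\ref{eq:ell}) give
\begin{equation*}
\ell<(8\rho^2-4\rho-4)|w|^2=-4(1-\rho)(1+2\rho)|w|^2\le0.
\end{equation*}

\textit{Convergence.} By (\ref{eq:scalar}) and (\ref{eq:decrease}), there is $\delta>0$ such that, for $|z|\le\delta$,
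\begin{gather*}
\tfrac12|z|^2\le V(z)\le2|z|^2,\qquad |F(z)|\le2|z|,\\
V(F(z))\le V(z)-\tfrac12|\ell|\,|z|^4.
\end{gather*}
If $|z_0|\le\delta/4$, induction gives $V(z_k)\le V(z_0)$ and $|z_k|\le2|z_0|$ for all $k$, which proves stability. Summing the last displayed inequality along the trajectory gives $\sum_k|z_k|^4<\infty$, so $z_k\to0$. The second assertion of the proposition now follows from Theorem \ref{thm:main}.
\end{proof}

\section{Numerical Examples} \label{sec:examples}

The game simulated in \cite{nab} has
\begin{equation*}
M_1=\begin{pmatrix}1&5\\3&2\end{pmatrix},\
M_2=\begin{pmatrix}4&1\\3&5\end{pmatrix},\
\tau_1=0.5,\ \tau_2=0.3,
\end{equation*}
so $A_1=10$ and $A_2=50/3$. With the rounded equilibrium $x_*=0.79$, $y_*=0.47$ reported there, (\ref{eq:threshold}) gives $K\approx6.888$ and reproduces the reported threshold $0.2536$. The factor $|\lambda|$ is about $0.996$ for $\eta=0.25$ and about $1.007$ for $\eta=0.26$. This agrees with the convergence observed in \cite{nab} at the first step size and its failure at the second.

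For an exact example at the threshold, take
\begin{equation*}
M_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\
M_2=\begin{pmatrix}1&0\\0&1\end{pmatrix},\
\tau_1=\tau_2=\tfrac14.
\end{equation*}
Then $x_*=y_*=1/2$, $K=4$, and $\eta_0=2/5$. At this step size $\lambda=(3+4j)/5$ and $\phi(t)=\psi(t)=\tanh(\sqrt8\,t)/\sqrt8$. Hence $w=0$, and (\ref{eq:ell}) gives $\ell=-64/25$. The equilibrium is asymptotically stable, although the strict inequality $\eta<\eta_0$ fails.

\section{Conclusions} \label{sec:conclusions}

We have obtained the stability threshold of Nguyen, Alpcan, and Ba\c{s}ar from the scalar relation (\ref{eq:scalar}), using only the intermediate value theorem and first derivatives. The equilibrium is exponentially stable below the threshold and unstable above it. At the threshold it is asymptotically but not exponentially stable, and the log-concavity of $L'$ is what secures convergence there. These results are local and concern the mean dynamic. We have not determined whether $\eta\le\eta_0$ also implies convergence from every initial estimate.

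\end{document}
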